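\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbf{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\co}{\operatorname{co}}

\begin{document}

\title{A Filippov--Roxin Existence Theorem and Optimal Feedbacks for
Forward-Backward Controlled Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We minimize the initial value of a scalar backward stochastic differential
equation over weak controls with values in a compact set. The control enters
the drift, the diffusion and the generator, and the diffusion may degenerate.
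The forward coefficients are continuous, the costs are lower semicontinuous,
and all have linear growth. The generator is Lipschitz in $(y,z)$ and need not
be convex in $z$. Such a cost is in general not lower semicontinuous under
convergence in law. We prove that an optimal control nevertheless exists under
a Filippov--Roxin convexity condition in the control, imposed for each fixed
$p$ after the substitution $z=\sigma^{*}p$, and only modulo bounded Girsanov
drifts. The orthogonal martingale of the backward equation vanishes at every
optimal control. For Markovian data, a single Borel feedback has an optimal
closed-loop weak solution from every initial point. For a class of systems with
state-independent dynamics, the convexity condition is also necessary for
existence with all state costs.
\end{abstract}

\section{Introduction}

A backward stochastic differential equation (BSDE) in the sense of Pardoux and
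Peng \cite{PP} evaluates a random cost in a nonlinear, time-consistent way.
Recursive utilities \cite{DE} are the basic example. Dynamic programming for
such costs is well understood \cite{Peng,BL,PTZ}, and Zhang \cite{Z} gave a
verification theorem in terms of viscosity solutions, with the aim of
constructing optimal feedbacks. A verification theorem tests a candidate, but
does not say that any candidate passes. Moreover, when feedbacks are discussed
in \cite[Section 4]{Z}, the variable $z$ is dropped from the generator and an
orthogonal martingale appears in the backward equation. This leaves a basic
question. Do optimal controls and optimal feedbacks exist when the generator is
nonlinear in $z$ and the diffusion is controlled and degenerate? For additive
costs, existence under a convexity condition is classical: see \cite{Fi,Ro} for
deterministic systems and \cite{Ku,ENJ,HL} for diffusions.

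This paper proves the corresponding theorem for forward-backward systems.

We write $^{*}$ for the transpose, $^{+}$ for the Moore--Penrose inverse,
$\co$ for the convex hull and $\mathcal{E}$ for the stochastic exponential.
Recall that $\sigma^{+}=\sigma^{*}(\sigma\sigma^{*})^{+}$, and that
$\sigma^{+}\sigma$ is the orthogonal projection onto the range of $\sigma^{*}$.
Fix $T>0$ and a compact metric space $U$. Let $\mathcal{C}=C([0,T];\R^{n})$,
with the supremum norm $\|\cdot\|$. For $(s,x)\in[0,T]\times\R^{n}$ we consider
on $[s,T]$ the system
\begin{equation}\label{sys}
\left\{
\begin{array}{l}
\mathrm{d}X_t=b(t,X,u_t)\dd t+\sigma(t,X,u_t)\dd W_t,\\[2pt]
\mathrm{d}Y_t=-f(t,X,Y_t,Z_t,u_t)\dd t+Z_t\cdot\mathrm{d}W_t+\mathrm{d}M_t,\\[2pt]
X=x\ \text{on }[0,s],\qquad Y_T=\Phi(X),
\end{array}\right.
\end{equation}
where
\begin{gather*}
(b,\sigma):[0,T]\times\mathcal{C}\times U\to\R^{n}\times\R^{n\times d},\\
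f:[0,T]\times\mathcal{C}\times\R\times\R^{d}\times U\to\R,\qquad
\Phi:\mathcal{C}\to\R .
\end{gather*}
At time $t$, the functions $b,\sigma,f$ depend on the path $\bx\in\mathcal{C}$
only through $\bx(\cdot\wedge t)$. The data are \emph{Markovian} if these
functions depend on the path only through $\bx(t)$, and $\Phi$ only through
$\bx(T)$. Put $a=\sigma\sigma^{*}$. The following two hypotheses, with a
constant $L$, are in force throughout.

\begin{enumerate}
\item[(H1)] $b$ and $\sigma$ are continuous, and
$|b|,|\sigma|\le L(1+\|\bx\|)$.
\item[(H2)] $f$ and $\Phi$ are lower semicontinuous,
$|f(t,\bx,0,0,u)|,|\Phi(\bx)|\le L(1+\|\bx\|)$, and
\[
|f(t,\bx,y,z,u)-f(t,\bx,y',z',u)|\le L(|y-y'|+|z-z'|).
\]
\end{enumerate}

An \emph{admissible control} $\alpha\in\mathcal{A}(s,x)$ consists of a filtered
probability space $(\Omega,\mathcal{F},(\mathcal{F}_t),P)$ with the usual
conditions, a $d$-dimensional $(\mathcal{F}_t)$-Brownian motion $W$ on $[s,T]$,
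a progressively measurable $U$-valued process $u$, and a continuous adapted
solution $X$ of the forward equation. By Skorokhod's existence theorem,
$\mathcal{A}(s,x)$ is not empty. For each $\alpha$ the backward equation has a
unique square integrable solution $(Y,Z,M)$, where $M$ is a c\`adl\`ag
martingale with $M_s=0$ and $[M,W]=0$. For every $q\ge2$,
\begin{equation}\label{mom}
\E\Big[\|X\|^{q}+\sup_t|Y_t|^{q}
+\Big(\int_s^T|Z_t|^{2}\dd t\Big)^{q/2}\Big]\le C_q(1+|x|^{q}),
\end{equation}
with $C_q$ independent of $(s,x,\alpha)$; see \cite[Section 5]{EPQ} and
\cite{BPTZ}. We extend $Y$ and the filtration to $[0,s]$ by their values at
$s$. The cost and the value function are
\[
J(\alpha)=\E[Y_s],\qquad V(s,x)=\inf_{\alpha\in\mathcal{A}(s,x)}J(\alpha).
\]
If $J(\alpha)=V(s,x)$, we call $\alpha$ an optimal control and $(X,Y)$ an
\emph{optimal pair}.

For $p\in\R^{n}$ define the closed set
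\[
G(t,\bx,y,p)=\big\{\big(b(t,\bx,u),a(t,\bx,u),r\big):u\in U,\
r\ge f\big(t,\bx,y,\sigma^{*}(t,\bx,u)p,u\big)\big\}.
\]
We shall use one of two convexity conditions.

\begin{enumerate}
\item[(H3)] Each set $G(t,\bx,y,p)$ is convex.
\item[(H4)] There is $\rho\ge0$ with the following property. Whenever
$(\beta,\gamma,r)\in\co G(t,\bx,y,p)$, there are $u\in U$ and
$\theta\in\R^{d}$ such that, with $b,\sigma,a$ evaluated at $(t,\bx,u)$,
\begin{equation}\label{h4}
|\theta|\le\rho,\quad a=\gamma,\quad b=\beta+\sigma\theta,\quad
f(t,\bx,y,\sigma^{*}p,u)\le r-p\cdot\sigma\theta .
\end{equation}
\end{enumerate}

Condition (H3) is (H4) with $\rho=0$, so (H4) is the weaker one. Neither
compares different values of $p$. For example, suppose that $\sigma$ does not
depend on $u$. If $U$ is convex, $b$ is affine in $u$ and $f$ is convex in $u$,
then (H3) holds however $f$ depends on $z$. If instead
$b=b_0(t,\bx)+\sigma(t,\bx)h(t,\bx,u)$ with $h$ bounded, then (H4) holds for
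every $U$ and $f$: among the controls that are mixed, choose one that minimizes
$f+p\cdot\sigma h$. This second case is the one solved by the Girsanov method
\cite{Da,EPQ}.

The classical result that we extend is the following \cite{ENJ,HL}.

\begin{theorem}
Let the data be Markovian, bounded and continuous, let $f$ be independent of
$(y,z)$, and assume (H3). Then there is an optimal control, and it can be taken
in feedback form.
\end{theorem}

It is a special case of Theorems \ref{exist} and \ref{feed} below.

\begin{remark}
For recursive costs, the closest earlier result known to us is that of
Buckdahn, Labed, Rainer and Tamer \cite{BLRT}. They treat bounded Lipschitz
Markovian data, and assume convexity of a set of joint drifts and covariances of
$(X,Y)$, in which $z$ varies together with $u$. When $n=d=1$, $\sigma=1$ and
$f=f(z)$, their condition forces $f$ to be affine on the relevant interval.
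The existence theorems in \cite{BGM,BKMT} concern generators that do not depend
on $z$, and \cite{BKMM} treats coupled systems with nondegenerate diffusion.
\end{remark}

\begin{remark}\label{nolsc}
The obstacle is that $J$ is not lower semicontinuous, even under (H3). Take
$n=d=1$, $T=2$, $(s,x)=(0,0)$, $U=[-1,1]$, $b=u$, $\sigma=0$, $f=-|z|$ and
$\Phi(\bx)=\bx(2)$. Let $r_k$ be the Rademacher functions, and put
\[
u^{k}_t=\mathbf{1}_{\{t>1\}}\tanh\Big(\int_0^1r_k\dd W\Big).
\]
Then $r_kZ^{k}\ge0$ on $[0,1]$, and Girsanov's theorem shows that the cost is
$\E\tanh(\zeta-1)<0$, where $\zeta$ is standard normal. The pairs $(W,u^{k})$
converge in law to $(W,\mathbf{1}_{\{t>1\}}\tanh\zeta)$ with $\zeta$
independent of $W$. In its natural filtration this limit has $Z=0$ and cost
$0$. The oscillations of $Z^{k}$ have become an orthogonal martingale, which
the generator does not see.
\end{remark}

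Our proof makes use of this martingale. We show that the cost lost in the limit
is at most $L$ times its volatility, per unit of time. Since it is orthogonal
to $X$, we can give it a drift by a change of measure without altering the
forward dynamics, and a large enough drift recovers more than was lost. Along a
minimizing sequence nothing can be gained, so there are no oscillations.

Under (H1), (H2) and (H4) this gives an optimal control, also for
path-dependent data (Theorem \ref{exist}). For Markovian data it gives one
optimal feedback for all initial points (Theorem \ref{feed}). A related change
of measure shows that $M=0$ at every optimal control (Theorem \ref{noM});
compare \cite{Re} for uncontrolled Markovian equations. All the controls that
we obtain are weak: they need not be adapted to the filtration of $W$.

Several tools are borrowed. Young measures are used as in \cite{ENJ,HL}, and
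$Z$ is treated as an additional control as in \cite{BLRT} and in stochastic
target problems \cite{ST}. That arbitrarily large changes of drift force a
constraint on a martingale integrand is familiar from constrained hedging
\cite{CK}. The Markov selection procedure is Krylov's \cite{Kr,SV}.

Section 2 treats supersolutions and the orthogonal martingale. Section 3 proves
the existence theorem and examines the necessity of the convexity condition.
Section 4 constructs the optimal feedback.

\section{Supersolutions, Feasible Pairs, and Orthogonal Martingales}

We use the following facts on measurable selection \cite[Section 12.1]{SV}.

\begin{enumerate}
\item[(S)] Let $\Gamma$ map a metric space into the nonempty compact subsets of
a separable metric space. Suppose that, whenever $e_k\to e$ and
$g_k\in\Gamma(e_k)$, the sequence $(g_k)$ has a limit point in $\Gamma(e)$.
Then $\Gamma$ is Borel for the Hausdorff metric. Every Borel map $\Gamma$ into
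the nonempty compact sets has a Borel selection. The minimum over $\Gamma(e)$
of a bounded continuous function, and its set of minimizers, are Borel in $e$.
\end{enumerate}

A \emph{slack} is an adapted, c\`adl\`ag, nondecreasing process $K$ with
$K_s=0$. The first lemma is the usual comparison theorem, with the
integrability that suits our changes of measure.

\begin{lemma}\label{comp}
Let $\alpha\in\mathcal{A}(s,x)$ have backward solution $(Y,Z,M)$. Let $\bar Y$
be a c\`adl\`ag semimartingale with $\E\sup_t\bar Y_t^{2}<\infty$,
$\bar Y_T\ge\Phi(X)$ and $\mathrm{d}[\bar Y,W]=\bar Z\dd t$. Suppose that, for
some slack $K$,
\[
\bar Y+\int_s^{\cdot}f(t,X,\bar Y_t,\bar Z_t,u_t)\dd t+K
\]
is a local martingale. Then $\bar Y\ge Y$ on $[s,T]$. If
$\E\bar Y_s=J(\alpha)$, then $K=0$ and $(\bar Y,\bar Z)=(Y,Z)$.
\end{lemma}

\begin{proof}
Put $D=\bar Y-Y$. Write the difference of the two generators as
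$\mu D+\eta\cdot(\bar Z-Z)$, with $\mu,\eta$ progressively measurable and
bounded by $L$. Let $\mathrm{d}\Gamma=\Gamma(\mu\dd t+\eta\cdot\mathrm{d}W)$
and $\Gamma_s=1$. By It\^o's formula, $\Gamma D+\int\Gamma\dd K$ is a local
martingale. Since $\sup|\Gamma D|$ is integrable, localization and monotone
convergence give
\[
\Gamma_tD_t=\E\Big[\Gamma_TD_T+\int_{(t,T]}\Gamma\dd K\,\Big|\,\mathcal{F}_t\Big].
\]
Both assertions follow, because $\Gamma>0$.
\end{proof}

The next notion describes supersolutions without mentioning $u$ or $W$.

\begin{definition}\label{feas}
On a filtered space with the usual conditions, let $X$ be continuous and
adapted with $X=x$ on $[0,s]$. Let $Y$ be c\`adl\`ag and adapted, with
$\E\sup_tY_t^{2}<\infty$ and $Y_T\ge\Phi(X)$. The pair $(X,Y)$ is
\emph{feasible from $(s,x)$ with slack $K$} if there are progressively
measurable processes $\beta,\gamma,c,\varphi$, a.s.\ integrable in time, such
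that on $[s,T]$:
\begin{enumerate}
\item[i)] $\hat X=X-x-\int_s^{\cdot}\beta\dd t$ and
$Y+\int_s^{\cdot}\varphi\dd t+K$ are local martingales;
\item[ii)] $\mathrm{d}\langle X\rangle=\gamma\dd t$ and
$\mathrm{d}[X,Y]=c\dd t$;
\item[iii)] $(\beta_t,\gamma_t,\varphi_t)\in G(t,X,Y_t,p_t)$ holds
$\mathrm{d}t\otimes P$-a.e., where $p_t=\gamma_t^{+}c_t$.
\end{enumerate}
We call $(\beta,\gamma,c,\varphi)$ the \emph{characteristics} of the pair.
\end{definition}

For a feasible pair there is a progressively measurable $u$ such that, a.e.,
\begin{equation}\label{sel}
b(t,X,u_t)=\beta_t,\quad a(t,X,u_t)=\gamma_t,\quad
f\big(t,X,Y_t,\sigma^{*}(t,X,u_t)p_t,u_t\big)\le\varphi_t .
\end{equation}
Indeed, these relations define a closed set in the variables
$(t,\bx,y,p,\beta,\gamma,\varphi,u)$. Since $U$ is compact, (S) gives a Borel
choice of $u$, which we evaluate at the stopped path $X_{\cdot\wedge t}$.

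\begin{lemma}\label{real}
If $(X,Y)$ is feasible from $(s,x)$ with slack $K$, then $V(s,x)\le\E Y_s$.
If equality holds, then $K=0$. In that case every progressively measurable $u$
satisfying \eqref{sel} is, on an extension of the space, an optimal control
with optimal pair $(X,Y)$ and with $Z_t=\sigma^{*}(t,X,u_t)p_t$.
\end{lemma}

\begin{proof}
Write $\sigma_t=\sigma(t,X,u_t)$. Adjoin an independent Brownian motion $W'$
and put
\[
W=\int_s^{\cdot}\sigma_t^{+}\dd\hat X_t
+\int_s^{\cdot}(I-\sigma_t^{+}\sigma_t)\dd W'_t .
\]
By L\'evy's theorem $W$ is a Brownian motion. Also $\int\sigma\dd W=\hat X$,
because $(I-\sigma\sigma^{+})\gamma=0$. We thus obtain
$\alpha\in\mathcal{A}(s,x)$, and
$\mathrm{d}[Y,W]=\sigma^{+}c\dd t=\sigma^{*}p\dd t$. Now apply Lemma \ref{comp}
to $Y$, with the slack
$K+\int_s^{\cdot}(\varphi_t-f(t,X,Y_t,\sigma_t^{*}p_t,u_t))\dd t$.
\end{proof}

The following theorem needs no convexity.

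\begin{theorem}\label{noM}
Let $\alpha\in\mathcal{A}(s,x)$ be optimal, and write
$\sigma_t=\sigma(t,X,u_t)$. Then
\[
Y_s=V(s,x)\ \text{a.s.},\qquad M=0,\qquad
Z_t=\sigma_t^{+}\sigma_tZ_t\ \text{a.e.}
\]
In particular, $Y$ is continuous, and $(X,Y)$ is feasible with zero slack.
\end{theorem}

\begin{proof}
If $\{Y_s<V(s,x)\}$ had positive probability, conditioning on this
$\mathcal{F}_s$-measurable event would give a control of cost less than
$V(s,x)$. Hence $Y_s=V(s,x)$.

Consider the square integrable martingale
\[
N=M+\int_s^{\cdot}(I-\sigma_t^{+}\sigma_t)Z_t\cdot\mathrm{d}W_t,
\]
with continuous martingale part $N^{c}$. Suppose that $N\ne0$. For
$\varepsilon>0$, the process
\[
H_t=\frac14\sum_{r\le t}\operatorname{sgn}(\Delta N_r)
\mathbf{1}_{\{|\Delta N_r|>\varepsilon\}}
\]
has integrable variation. Let $\widetilde H$ be its compensator and put
$\Lambda=N^{c}+H-\widetilde H$. Then $|\Delta\Lambda|\le\frac12$. By Yoeurp's
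lemma, $[\widetilde H,N]$ is a local martingale. Therefore
$K=\langle\Lambda,N\rangle$ is the sum of $\langle N^{c}\rangle$ and the
compensator of $\frac14\sum|\Delta N|\mathbf{1}_{\{|\Delta N|>\varepsilon\}}$.
It is a slack, and it is nonzero if $\varepsilon$ is small.

Stop $\Lambda$ and $K$ when $\mathcal{E}(-\Lambda)$ first exceeds a level,
chosen so large that the stopped $K$ is still nonzero. Then
$\mathcal{E}(-\Lambda)$ is bounded and strictly positive. Let
$\mathrm{d}Q=\mathcal{E}(-\Lambda)_T\dd P$. By Girsanov's theorem,
$W^{Q}=W+\langle W,\Lambda\rangle$ is a $Q$-Brownian motion. The time
derivative of $\langle W,\Lambda\rangle$ lies in $\ker\sigma_t$, so $X$ solves
the forward equation with $u$ and $W^{Q}$. This defines
$\alpha^{Q}\in\mathcal{A}(s,x)$.

The martingale part of $Y$ under $P$ is
$\int\sigma^{+}\sigma Z\cdot\mathrm{d}W+N$, and its first term is orthogonal to
$\Lambda$. Hence $Y+\int f(t,X,Y,Z,u)\dd t+K$ is a $Q$-local martingale.
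Moreover $\mathrm{d}[Y,W^{Q}]=Z\dd t$. Since $K\neq0$, Lemma \ref{comp} gives
$J(\alpha^{Q})<V(s,x)$, which is impossible.

Thus $N=0$, and its two orthogonal terms vanish. Finally, with
$\gamma=\sigma\sigma^{*}$ and $c=\sigma Z$, we have
$Z=\sigma^{*}\gamma^{+}c$. This gives feasibility.
\end{proof}

\section{Existence Theorem for Forward-Backward Controlled Systems}

The theorem rests on two lemmas. The first is the main step, and takes the
place of lower semicontinuity.

\begin{lemma}\label{key}
Assume (H3). Let $(s_k,x_k)\to(s,x)$, $\alpha^{k}\in\mathcal{A}(s_k,x_k)$ and
$J(\alpha^{k})\to v$. Then $V(s,x)\le v$. If $v=V(s,x)$, then a subsequence of
$(X^{k},Y^{k})$ converges in law, in the Skorokhod topology, to an optimal pair
from $(s,x)$.
\end{lemma}

\begin{proof}
\emph{Step 1. Compactness.} For $i\in\mathbf{N}$ let $\tau_i$ be the projection
of $\R^{d}$ onto the closed ball of radius $i$. On $[0,T]$ define
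\begin{gather*}
A^{k}_t=\int_{s_k}^{t\vee s_k}f(r,X^{k},Y^{k}_r,Z^{k}_r,u^{k}_r)\dd r,\qquad
S^{k}=Y^{k}+A^{k},\qquad \xi^{k}=\Phi(X^{k}),\\
N^{k,i}_t=\int_{s_k}^{t\vee s_k}\tau_i(Z^{k}_r)\cdot\mathrm{d}W^{k}_r,\qquad
\nu^{k}=\mathbf{1}_{[s_k,T]}(t)\dd t\,
\delta_{(u^{k}_t,Z^{k}_t)}(\mathrm{d}u,\mathrm{d}z).
\end{gather*}
Thus $S^{k}$ is a martingale with terminal value $\xi^{k}+A^{k}_T$.

We regard $\nu^{k}$ as an element of the Polish space of measures on
$[0,T]\times U\times\R^{d}$ that integrate $|z|$ and have time marginal at most
Lebesgue measure. Convergence in this space is tested against continuous
functions of at most linear growth in $z$. The sets
$\{\int|z|^{2}\dd\nu\le C\}$ are compact, so $(\nu^{k})$ is tight by
\eqref{mom}.

The sequences $(X^{k})$ and $(N^{k,i})_k$ are tight for the uniform topology by
Kolmogorov's criterion. So is $(A^{k})$, which is bounded in
$L^{2}(\Omega;H^{1}(0,T))$. Orthogonality of martingale increments gives
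\[
\E\int_0^{T-h}|S^{k}_{t+h}-S^{k}_t|^{2}\dd t\le h\,\E|S^{k}_T|^{2}\le Ch .
\]
Hence $(S^{k})$ is bounded in $L^{2}(\Omega;H^{1/4}(0,T))$, and is tight in
$L^{2}(0,T)$.

By Skorokhod's representation we may assume, along a subsequence and on one
probability space, that
\[
\big(X^{k},A^{k},(N^{k,i})_i,\nu^{k},S^{k},\xi^{k}\big)\longrightarrow
\big(X,A,(N^{i})_i,\nu,S',\xi\big)\qquad\text{a.s.}
\]
The c\`adl\`ag path $S^{k}$ is determined by its class in $L^{2}(0,T)$ and its
terminal value, so it is also defined on this space. By \eqref{mom}, after a
further extraction, $S^{k}_t\to S'_t$ in $L^{2}(P)$ for a.e.\ $t$.

We have $\xi\ge\Phi(X)$, and $X=x$, $A=N^{i}=0$ on $[0,s]$. The time marginal
of $\nu$ is Lebesgue measure on $[s,T]$, and we write
$\nu=\mathrm{d}t\,\nu_t(\mathrm{d}u,\mathrm{d}z)$ there. By Fatou's lemma,
$\E\int|z|^{2}\dd\nu<\infty$ and $A=\int_s^{\cdot}\varphi\dd t$ with
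$\varphi\in L^{2}(\mathrm{d}t\otimes P)$. For the same reason, the variables
$\xi$, $\|X\|$, $\sup|A|$, $\sup|N^{i}|$ and $\int|z|\dd\nu$ have moments of
all orders.

\smallskip
\emph{Step 2. The limiting martingales.} Let $\mathcal{G}_t$ be generated by
the restrictions to $[0,t]$ of $X,A,(N^{i})_i,\nu,S'$. For $t<T$ let
$\mathcal{F}_t$ be $\mathcal{G}_{t+}$, and let $\mathcal{F}_T$ be
$\mathcal{G}_T\vee\sigma(\xi)$, all augmented by the null sets. Let $S$ be the
c\`adl\`ag martingale $\E[\xi+A_T|\mathcal{F}_t]$, and put $Y=S-A$. Then
\[
Y_T\ge\Phi(X),\qquad \E Y_s=\lim_k\E S^{k}_T=v,\qquad \E\sup_tY_t^{4}<\infty .
\]

Let $\chi$ be a bounded continuous function of the restrictions to $[0,t]$, and
let $\chi^{k}$ be its value at the $k$-th term. For a.e.\ $t$ we may pass to
the limit in $\E[\chi^{k}(S^{k}_T-S^{k}_t)]=0$, for every $\chi$. Also, for
a.e.\ $t$, the variable $S'_t$ is a.s.\ the limit of its averages from the
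left. It follows that $S'_t=\E[S_T|\mathcal{G}_t]$ for a.e.\ $t$. The right
side equals $S_t$ except for countably many $t$. Hence $S'=S$ a.e., and
$Y^{k}\to Y$ in $L^{2}(0,T)$ a.s.

For a function $g$ of $(r,\bx,u,z)$, write
$I_t(g)=\int_{\{r\le t\}}g(r,X,u,z)\dd\nu$. Put $\hat X=X-x-I(b)$. We claim
that $\hat X$, $N^{i}$ and
\begin{gather*}
\hat X\hat X^{*}-I(a),\qquad \hat XN^{i}-I(\sigma\tau_i(z)),\qquad
N^{i}N^{j}-I(\tau_i(z)\cdot\tau_j(z)),\\
\hat XS-I(\sigma z),\qquad N^{i}S-I(\tau_i(z)\cdot z)
\end{gather*}
are martingales. Let $R$ be one of these processes. Its counterpart $R^{k}$ is
a martingale, bounded in $L^{2}$ uniformly in $k$. All the integrands are
continuous with at most linear growth in $z$. Thus $R^{k}_t\to R_t$ in $L^{1}$
for a.e.\ $t$ and for $t=T$. Testing against $\chi$ gives
$\E[R_T-R_t|\mathcal{G}_t]=0$ for a.e.\ $t$. Since $R$ is adapted and right
continuous, and $\sup|R|$ is integrable, the claim follows.

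In particular
$\E|N^{i}_T-N^{j}_T|^{2}=\E\int|\tau_i(z)-\tau_j(z)|^{2}\dd\nu$. So $N^{i}$
converges in $L^{2}$ to a continuous martingale $N$. Put
\[
\beta_t=\int b\dd\nu_t,\quad \gamma_t=\int a\dd\nu_t,\quad
c_t=\int\sigma z\dd\nu_t,\quad e_t=\int|z|^{2}\dd\nu_t .
\]
These processes and $\varphi$ are time derivatives of continuous adapted
processes, so they have progressively measurable versions. Letting
$i,j\to\infty$ in the brackets above, we obtain
\begin{equation}\label{br}
\mathrm{d}\langle\hat X\rangle=\gamma\dd t,\qquad
\mathrm{d}[\hat X,N]=\mathrm{d}[\hat X,S]=c\dd t,\qquad
\mathrm{d}\langle N\rangle=\mathrm{d}[N,S]=e\dd t .
\end{equation}

\smallskip
\emph{Step 3. The loss in the generator.} We first show that
\begin{equation}\label{lsc}
\varphi_t\ge\int f(t,X,Y_t,z,u)\dd\nu_t\qquad\text{a.e.}
\end{equation}
Fix a sample point of convergence, an interval $[t_1,t_2]$, and a continuous
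function $\eta$ on $[0,T]$. The function $f(t,\bx,\eta(t),z,u)$ is lower
semicontinuous. It is bounded below by $-C(1+|z|)$ when $\bx$ lies in the
compact set $\{X,X^{1},X^{2},\dots\}$. The portmanteau theorem and (H2) give
\[
A_{t_2}-A_{t_1}\ge\int_{t_1}^{t_2}\!\!\int f(t,X,\eta(t),z,u)\dd\nu_t\dd t
-L\|Y-\eta\|_{L^{1}(0,T)} .
\]
Letting $\eta\to Y$ in $L^{1}(0,T)$ proves \eqref{lsc}.

The vector $c_t$ is orthogonal to $\ker\gamma_t$. Hence $p_t=\gamma_t^{+}c_t$
satisfies $\gamma_tp_t=c_t$. Define $\kappa_t\ge0$ by
\[
\kappa_t^{2}=\int|z-\sigma^{*}(t,X,u)p_t|^{2}\dd\nu_t
=e_t-p_t\cdot\gamma_tp_t .
\]
By \eqref{lsc}, (H2) and the Cauchy--Schwarz inequality,
\[
\varphi_t+L\kappa_t\ge
\int f\big(t,X,Y_t,\sigma^{*}(t,X,u)p_t,u\big)\dd\nu_t .
\]
On the right, $p_t$ is fixed and only $u$ is averaged. Therefore (H3) gives
\begin{equation}\label{inG}
(\beta_t,\gamma_t,\varphi_t+L\kappa_t)\in G(t,X,Y_t,p_t)\qquad\text{a.e.}
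\end{equation}

\smallskip
\emph{Step 4. Recovering the loss.} Since $p\cdot\gamma p\le e$, the process
$N^{\perp}=N-\int_s^{\cdot}p\cdot\mathrm{d}\hat X$ is a continuous square
integrable martingale. By \eqref{br},
\[
[N^{\perp},\hat X]=0,\qquad
\mathrm{d}\langle N^{\perp}\rangle=\mathrm{d}[N^{\perp},S]=\kappa^{2}\dd t .
\]
Put $B=\int_s^{\cdot}\mathbf{1}_{\{\kappa>0\}}\kappa^{-1}\dd N^{\perp}$. Then
\[
\langle B\rangle_T\le T,\qquad [B,\hat X]=0,\qquad
\mathrm{d}[B,S]=\kappa\dd t .
\]
Define $\mathrm{d}Q=\mathcal{E}(-(L+1)B)_T\dd P$. This density is positive and
has moments of all orders, and $Q=P$ on $\mathcal{F}_s$. Under $Q$, the process
$\hat X$ is still a local martingale, and so is
\[
S+(L+1)\int_s^{\cdot}\kappa\dd t
=Y+\int_s^{\cdot}(\varphi+L\kappa)\dd t+\int_s^{\cdot}\kappa\dd t .
\]
The brackets are unchanged, and $\E^{Q}\sup_tY_t^{2}<\infty$. By \eqref{inG},
the pair $(X,Y)$ is feasible under $Q$ with slack $\int_s^{\cdot}\kappa\dd t$.
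Lemma \ref{real} gives $V(s,x)\le\E^{Q}Y_s=v$.

\smallskip
\emph{Step 5. The case $v=V(s,x)$.} By Lemma \ref{real} the slack vanishes.
Thus $\kappa=0$, $N^{\perp}=0$ and $Q=P$. By the same lemma, $(X,Y)$ is an
optimal pair with $Z=\sigma^{*}p$. Theorem \ref{noM} now gives
$S=v+\int_s^{\cdot}p\cdot\mathrm{d}\hat X=v+N$. By Doob's inequality,
\[
\limsup_k\E\sup_t|S^{k}_t-v-N^{k,i}_t|^{2}
\le4\,\E|S_T-v-N^{i}_T|^{2}=4\,\E|N_T-N^{i}_T|^{2}.
\]
The right side tends to $0$ as $i\to\infty$. Hence $S^{k}\to S$, and so
$Y^{k}\to Y$, uniformly on $[0,T]$ in probability.
\end{proof}

To pass from (H3) to (H4) we use finite mixtures of controls. Let
$m=n+n(n+1)/2+2$. The \emph{relaxed system} has controls
$(\lambda_1,\dots,\lambda_m,u_1,\dots,u_m)$, where $\lambda$ is a probability
vector and $u_i\in U$. It is driven by an $md$-dimensional Brownian motion, and
has the terminal cost $\Phi$ and the coefficients
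\begin{gather*}
\tilde b=\sum_i\lambda_ib(u_i),\qquad
\tilde\sigma=\big(\sqrt{\lambda_1}\,\sigma(u_1),\dots,
\sqrt{\lambda_m}\,\sigma(u_m)\big),\\
\tilde f(y,z_1,\dots,z_m)=\sum_{i:\lambda_i>0}
\lambda_if\big(y,z_i/\sqrt{\lambda_i},u_i\big).
\end{gather*}
Here $(t,\bx)$ is suppressed. Denote its value function by $\tilde V$.

\begin{lemma}\label{relax}
The relaxed system satisfies (H1)--(H3), with $\co G$ in place of $G$, and
$\tilde V\le V$.

Let $(X,Y)$ be an optimal pair of the relaxed system from $(s,x)$, feasible
with zero slack and characteristics $(\beta,\gamma,c,\varphi)$. Suppose that
$(u,\theta)$ is progressively measurable and satisfies \eqref{h4} a.e., at the
point $(t,X,Y_t,p_t,\beta_t,\gamma_t,\varphi_t)$. Then $V(s,x)=\tilde V(s,x)$.
After an equivalent change of measure and an extension of the space, $u$ is
optimal for the original system, with optimal pair $(X,Y)$ and
$Z=\sigma^{*}p$.
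\end{lemma}

\begin{proof}
We have $\sum_i\sqrt{\lambda_i}\,|z_i-z_i'|\le|z-z'|$, and the $i$-th term of
$\tilde f$ tends to $0$ locally uniformly as $\lambda_i\to0$. This gives (H2),
and (H1) is clear. At $z=\tilde\sigma^{*}p$ the generator equals
$\sum_i\lambda_if(y,\sigma^{*}(u_i)p,u_i)$. By Carath\'eodory's theorem, the
set $G$ of the relaxed system is therefore $\co G$. An original control becomes
a relaxed one of the same cost if we take $\lambda=(1,0,\dots,0)$ and adjoin
independent Brownian motions. Hence $\tilde V\le V$.

For the second part, write $\sigma_t=\sigma(t,X,u_t)$ and put
$\Lambda=\int_s^{\cdot}\theta_t\cdot\sigma_t^{+}\dd\hat X_t$. Then
\[
\langle\Lambda\rangle_T\le\rho^{2}T,\qquad
\mathrm{d}[X,\Lambda]=\sigma\theta\dd t,\qquad
\mathrm{d}[Y,\Lambda]=p\cdot\sigma\theta\dd t .
\]
Under $\mathcal{E}(\Lambda)_T\dd P$, the characteristics of $(X,Y)$ become
$(\beta+\sigma\theta,\gamma,c,\varphi-p\cdot\sigma\theta)$, and $\sup|Y|$
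remains square integrable by \eqref{mom}. By \eqref{h4} the pair is then
feasible for the original system, and $u$ satisfies \eqref{sel}. Since
$Y_s=\tilde V(s,x)\le V(s,x)$, the equality case of Lemma \ref{real} applies.
\end{proof}

We can now state the main result.

\begin{theorem}[\textbf{Existence Theorem}]\label{exist}
Assume (H1), (H2) and (H4). Then $V$ is lower semicontinuous, and there is an
optimal control from every $(s,x)\in[0,T]\times\R^{n}$. If (H3) holds, then
every minimizing sequence has a subsequence along which $(X^{k},Y^{k})$
converges in law to an optimal pair.

Under (H1) and (H2) alone, all these assertions hold for the relaxed system.
\end{theorem}

\begin{proof}
The function $V$ is locally bounded by \eqref{mom}. Under (H3), apply Lemma
\ref{key} to controls with $J(\alpha^{k})\le V(s_k,x_k)+1/k$. This gives lower
semicontinuity. With $(s_k,x_k)=(s,x)$ it gives existence and the assertion on
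minimizing sequences. By Lemma \ref{relax}, this case covers the relaxed
system.

Now assume (H4). Take an optimal pair of the relaxed system. It is feasible
with zero slack by Theorem \ref{noM}. The relations \eqref{h4} define a closed
set, and $(u,\theta)$ ranges over a compact set. Hence (S) gives a Borel choice
of $(u,\theta)$. Lemma \ref{relax} then gives an optimal control and shows that
$V=\tilde V$.
\end{proof}

The next result shows that $p$, rather than $z$, is the right variable to hold
fixed in the convexity condition. Let $b_0:U\to\R^{l}$ and
$\sigma_0:U\to\R^{l\times d}$ be continuous, and put
$a_0=\sigma_0\sigma_0^{*}$. Let $f_0(z,u)$ be lower semicontinuous, Lipschitz
in $z$ uniformly in $u$, and bounded at $z=0$. Consider the system with state
$(X,\Xi)$, started from $0$ at time $0$, given by
\begin{equation}\label{const}
\mathrm{d}X_t=b_0(u_t)\dd t+\sigma_0(u_t)\dd W_t,\qquad
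\mathrm{d}\Xi_t=\big(b_0(u_t),a_0(u_t)\big)\dd t .
\end{equation}
Its generator is $f_0(z,u)+\ell(t,\Xi_t)$, and its terminal cost is
$\Phi(X_T,\Xi_T)$.

\begin{theorem}\label{sharp}
The system \eqref{const} has an optimal control for all continuous $\ell$ and
$\Phi$ of linear growth if and only if the set
\[
G_0(p)=\{(b_0(u),a_0(u),r):u\in U,\ r\ge f_0(\sigma_0^{*}(u)p,u)\}
\]
is convex for every $p\in\R^{l}$.
\end{theorem}

\begin{proof}
Convexity of all the sets $G_0(p)$ gives (H3), so sufficiency follows from
Theorem \ref{exist}.

Suppose that some $G_0(p)$ is not convex. By Lemma \ref{relax}, its convex hull
is closed. It is thus the epigraph of a bounded, convex, lower semicontinuous
function $\psi$ on $D=\co\{(b_0(u),a_0(u)):u\in U\}$. There is $e\in D$ with
$(e,\psi(e))\notin G_0(p)$. The function $\max(\psi(e)-\psi,0)$ is bounded and
tends to $0$ at $e$. We can therefore choose a bounded continuous function
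$w\ge0$ with $w(e)=0$ and $\psi+w\ge\psi(e)$ on $D$. Put
\[
\ell(t,\xi)=|\xi-te|,\qquad \Phi(x,\xi)=p\cdot(x-\xi')+Tw(\xi/T),
\]
where $\xi'\in\R^{l}$ is the first block of $\xi$.

For any control, $p\cdot(X_T-\Xi'_T)=\int_0^T\sigma_0^{*}p\cdot\mathrm{d}W$.
Write $f_0(Z,u)=f_0(\sigma_0^{*}p,u)+\eta\cdot(Z-\sigma_0^{*}p)$ with $\eta$
bounded, and let $\mathrm{d}Q=\mathcal{E}(\int\eta\cdot\mathrm{d}W)_T\dd P$.
The backward equation gives $J(\alpha)=\E^{Q}F$, where
\[
F=\int_0^T\big(f_0(\sigma_0^{*}(u_t)p,u_t)+|\Xi_t-te|\big)\dd t+Tw(\Xi_T/T).
\]
By Jensen's inequality, $F\ge T\psi(e)+\int_0^T|\Xi_t-te|\dd t$. If the last
integral vanishes, then $(b_0,a_0)(u_t)=e$ for a.e.\ $t$, and so
$f_0(\sigma_0^{*}(u_t)p,u_t)>\psi(e)$ for a.e.\ $t$. In either case
$F>T\psi(e)$. Thus every control has $J(\alpha)>T\psi(e)$.

On the other hand, $(e,\psi(e))$ is a finite convex combination of points of
$G_0(p)$. Deterministic controls that cycle faster and faster through the
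corresponding values of $u$, in the same proportions, give $F\to T\psi(e)$.
The infimum is therefore not attained.
\end{proof}

\begin{remark}
Take $l=d=1$, $U=[0,1]$, $b_0=0$ and $\sigma_0(u)=\sqrt u$. For $f_0=-|z|$ the
sets $G_0(p)$ are convex, so an optimal control always exists. For $f_0=|z|$
they are not convex when $p\neq0$, so existence fails for some $\ell$ and
$\Phi$. In both cases the classical Roxin condition holds for each fixed $z$.
Thus, given that condition, convexity of the generator in $z$ is neither
necessary nor sufficient for existence.
\end{remark}

\section{Optimal Feedback Controls}

In this section the data are Markovian, and we write $b(t,x,u)$ and so on, with
$x\in\R^{n}$. As in \cite[Section 4]{Z}, the closed-loop equation is understood
in the weak sense, and one feedback has to serve all initial points.

\begin{definition}
A Borel function $\mathbf{u}:[0,T]\times\R^{n}\to U$ is an \emph{optimal
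feedback} if, for every $(s,x)$, the equation
\begin{equation}\label{closed}
\mathrm{d}X_t=b\big(t,X_t,\mathbf{u}(t,X_t)\big)\dd t
+\sigma\big(t,X_t,\mathbf{u}(t,X_t)\big)\dd W_t,\qquad X_s=x,
\end{equation}
has a weak solution for which $u_t=\mathbf{u}(t,X_t)$ is an optimal control.
Uniqueness for \eqref{closed} is not required.
\end{definition}

Let $(X,Y)$ now be the canonical process on $C([0,T];\R^{n+1})$, with natural
filtration $(\mathcal{B}_t)$. Let $\mathcal{R}(s,x)$ be the set of laws of
optimal pairs from $(s,x)$. By Theorem \ref{noM}, these are laws on this space.

Given a law $P$ and a time $t$, let $P^{t,\omega}$ be the conditional law of
$(X,Y)_{\cdot\vee t}$ given $\mathcal{B}_t$. Given also a
$\mathcal{B}_t$-measurable kernel $Q_\omega$, let $P\otimes_tQ$ be the law that
agrees with $P$ up to $t$ and whose increments after $t$ are, conditionally on
$\mathcal{B}_t$, those of $Q_\omega$. We use two facts about semimartingale
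laws with absolutely continuous characteristics \cite[Sections 3 and 4]{NN}.
First, almost every conditional law of such a law is again of this kind, with
the same characteristics after $t$. Second, if $P$ and the $Q_\omega$ are of
this kind, so is $P\otimes_tQ$. By the first fact, its characteristics are
those of $P$ before $t$ and those of $Q_\omega$ after $t$.

\begin{lemma}\label{dpp}
Assume (H3). The sets $\mathcal{R}(s,x)$ are nonempty and compact, and are
Borel in $(s,x)$. For $P\in\mathcal{R}(s,x)$ and $t\in[s,T]$:
\begin{enumerate}
\item[i)] $Y_t=V(t,X_t)$, $P$-a.s.;
\item[ii)] $P^{t,\omega}\in\mathcal{R}(t,X_t(\omega))$ for $P$-a.e.\ $\omega$;
\item[iii)] $P\otimes_tQ\in\mathcal{R}(s,x)$ for every
$\mathcal{B}_t$-measurable kernel with
$Q_\omega\in\mathcal{R}(t,X_t(\omega))$.
\end{enumerate}
\end{lemma}

\begin{proof}
By Lemma \ref{key}, the map $(s,x,V(s,x))\mapsto\mathcal{R}(s,x)$, defined on
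the graph of $V$, has nonempty compact values and satisfies the condition in
(S). Since $V$ is lower semicontinuous, $\mathcal{R}$ is Borel.

We next check that an optimal pair is feasible with zero slack in the usual
augmentation of its own filtration. It is feasible in the original filtration
by Theorem \ref{noM}. The processes $\gamma$, $c$ and $p=\gamma^{+}c$ are
determined by the brackets, so they have versions adapted to the smaller
filtration. Replace $\beta$ and $\varphi$ by their optional projections. This
gives Definition \ref{feas}\,i) in the smaller filtration. It also preserves
iii), because $G(t,X_t,Y_t,p_t)$ is closed, convex and determined by that
filtration at time $t$. By \eqref{mom}, all four characteristics belong to
$L^{2}(\mathrm{d}t\otimes P)$.

For $t=s$ the three assertions use only $Y_s=V(s,x)$ and the argument below
with $K=0$. In general, conditioning shows that, for a.e.\ $\omega$, the
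canonical pair is feasible under $P^{t,\omega}$ from $(t,X_t(\omega))$, with
initial backward value $Y_t(\omega)$. Lemma \ref{real} gives
$Y_t\ge V(t,X_t)$ a.s.

Let $Q$ be a kernel as in iii); one exists by (S). Under $P\otimes_tQ$ put
\[
K=\big(Y_t-V(t,X_t)\big)\mathbf{1}_{[t,T]} .
\]
After time $t$, the pair $(X,Y-K)$ has conditional law $Q_\omega$. It is
therefore feasible from $(s,x)$ with slack $K$; square integrability follows
from \eqref{mom}. Its initial backward value is $V(s,x)$. By Lemma \ref{real},
$K=0$ and the pair is optimal. This proves i) and iii). Finally, i) and the
equality case of Lemma \ref{real}, applied under $P^{t,\omega}$, give ii).
\end{proof}

\begin{theorem}\label{feed}
Assume (H1), (H2) and (H4), with Markovian data. Then there is an optimal
feedback $\mathbf{u}$. Moreover, there is a Borel function
$\mathbf{p}:[0,T]\times\R^{n}\to\R^{n}$ such that, for every $(s,x)$, an
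optimal weak solution of \eqref{closed} can be chosen with
\[
Y_t=V(t,X_t),\qquad
Z_t=\sigma^{*}\big(t,X_t,\mathbf{u}(t,X_t)\big)\mathbf{p}(t,X_t),\qquad M=0 .
\]
The first identity holds a.s.\ for each $t\in[s,T]$, and the second holds
$\mathrm{d}t\otimes P$-a.e. Under (H1) and (H2) alone, the same is true for the
relaxed system.
\end{theorem}

\begin{proof}
In Steps 1 and 2 we assume (H3).

\smallskip
\emph{Step 1. Markov selection.} Let $(t_j,g_j)_{j\ge1}$ enumerate the product
of a countable dense subset of $[0,T]$ and a countable measure-determining
subset of $C_b(\R^{n})$. Put $\mathcal{R}_0=\mathcal{R}$ and
\[
v_j(s,x)=\min_{P\in\mathcal{R}_{j-1}(s,x)}\E^{P}g_j(X_{t_j}),
\]
and let $\mathcal{R}_j(s,x)$ be the set of minimizers. By (S), $v_j$ and
$\mathcal{R}_j$ are Borel.

Properties ii) and iii) of Lemma \ref{dpp} pass from $\mathcal{R}_{j-1}$ to
$\mathcal{R}_j$. Indeed, if $t_j\le t$, then
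$\mathcal{R}_j(t,\cdot)=\mathcal{R}_{j-1}(t,\cdot)$, and pasting at $t$ does
not change the criterion. If $t_j>t$ and $P\in\mathcal{R}_j(s,x)$, then
\[
v_j(s,x)=\E^{P}\big[\E^{P^{t,\omega}}g_j(X_{t_j})\big]
\ge\E^{P}v_j(t,X_t)\ge v_j(s,x).
\]
The first inequality uses ii) for $\mathcal{R}_{j-1}$. The second uses iii) for
$\mathcal{R}_{j-1}$, with a Borel selection of $\mathcal{R}_j(t,X_t)$. Equality
throughout gives both properties for $\mathcal{R}_j$.

The decreasing intersection $\mathcal{R}_\infty=\bigcap_j\mathcal{R}_j$ has
nonempty compact values, is Borel, and satisfies ii). Under all members of
$\mathcal{R}_\infty(s,x)$, the process $X$ has the same one-time marginals.
Choose a Borel selection $P_{s,x}$, with expectation $\E_{s,x}$. By ii), for
$s\le t\le r$, the conditional law of $X_r$ given $\mathcal{B}_t$ under
$P_{s,x}$ is the law of $X_r$ under $P_{t,X_t}$.

\smallskip
\emph{Step 2. The characteristics are functions of the state.} For $t+h\le T$
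write $\Delta X=X_{t+h}-x$ and $\Delta V=V(t+h,X_{t+h})-V(t,x)$. Define the
Borel function
\[
\zeta^{h}(t,x)=\frac1h\,\E_{t,x}\big[\big(\Delta X,\ \Delta X(\Delta X)^{*},\
\Delta X\,\Delta V,\ -\Delta V\big)\big].
\]
Let $(\bar\beta,\bar\gamma,\bar c,\bar\varphi)(t,x)$ be its limit along
$h=2^{-j}$ where this limit exists, and $0$ elsewhere. Put
$\mathbf{p}=\bar\gamma^{+}\bar c$.

Fix $(s,x)$, and let $\zeta=(\beta,\gamma,c,\varphi)$ be the characteristics of
the canonical pair under $P_{s,x}$. By Step 1, Lemma \ref{dpp}\,i) and It\^o's
product formula,
\begin{gather*}
\zeta^{h}(t,X_t)=\E_{s,x}\Big[\frac1h\int_t^{t+h}(\zeta_r+\epsilon_{t,r})\dd r
\,\Big|\,\mathcal{B}_t\Big],\\
|\epsilon_{t,r}|\le C\big(|X_r-X_t|+|Y_r-Y_t|\big)|\zeta_r| .
\end{gather*}
For a.e.\ $t$, the average inside the expectation converges a.s.\ to $\zeta_t$,
by Lebesgue's differentiation theorem. It is dominated by
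$C(1+\|X\|+\sup|Y|)$ times the Hardy--Littlewood maximal function of $|\zeta|$
at $t$. This bound is integrable for a.e.\ $t$, because
$\zeta\in L^{2}(\mathrm{d}t\otimes P_{s,x})$. Also, for a.e.\ $t$, the variable
$\zeta_t$ is the left derivative of its integral, and so is
$\mathcal{B}_t$-measurable up to null sets. Conditional dominated convergence
gives
\begin{equation}\label{char}
(\beta_t,\gamma_t,c_t,\varphi_t)
=(\bar\beta,\bar\gamma,\bar c,\bar\varphi)(t,X_t),
\qquad \mathrm{d}t\otimes P_{s,x}\text{-a.e.}
\end{equation}
The functions on the right do not depend on the initial point.

\smallskip
\emph{Step 3. The feedback.} Assume (H4), and apply Steps 1 and 2 to the
relaxed system. Recall that $\tilde V=V$. Consider the Borel set of points
$(t,x)$ at which
\[
(\bar\beta,\bar\gamma,\bar\varphi)(t,x)\in
\co G\big(t,x,V(t,x),\mathbf{p}(t,x)\big).
\]
On this set, use (S) to choose Borel functions $\mathbf{u}$ and
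$\boldsymbol\theta$ satisfying \eqref{h4}. Elsewhere let $\mathbf{u}$ be a
fixed point of $U$, and let $\boldsymbol\theta=0$. By \eqref{char} and Lemma
\ref{dpp}\,i), the process $(t,X_t)$ lies in this set
$\mathrm{d}t\otimes P_{s,x}$-a.e., for every $(s,x)$.

Apply Lemma \ref{relax} with $u_t=\mathbf{u}(t,X_t)$ and
$\theta_t=\boldsymbol\theta(t,X_t)$. It gives an optimal weak solution of
\eqref{closed} with the stated $Z$. The identity $Y_t=V(t,X_t)$ is preserved by
the equivalent change of measure, and $M=0$ by Theorem \ref{noM}. The last
assertion holds because the relaxed system satisfies (H3), and hence (H4).
\end{proof}

Finally we return to the setting of \cite{Z}, where the value function $V_0$ is
defined with controls adapted to the Brownian filtration.

\begin{corollary}
Let $U$ be a compact subset of a Euclidean space. Let the data be Markovian,
continuous in $t$, and uniformly Lipschitz in the other variables, and assume
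(H4). Then $V=V_0$. Thus the feedback of Theorem \ref{feed} attains $V_0$ from
every initial point.
\end{corollary}

\begin{proof}
Clearly $V\le V_0$. For the converse, let $\alpha\in\mathcal{A}(s,x)$. By the
usual Lipschitz stability estimates, we may assume that $u$ is an adapted step
process with finitely many values, on a deterministic partition $(t_i)$.

On $[t_i,t_{i+1}]$, consider the backward equation with terminal value
$V_0(t_{i+1},X_{t_{i+1}})$. Its solution is obtained by substituting
$(X_{t_i},u_{t_i})$ into the Brownian solution for a deterministic initial
state and a constant control. By the dynamic programming principle for $V_0$
\cite{Peng,BL}, its value at $t_i$ is at least $V_0(t_i,X_{t_i})$. Backward
induction and comparison give $Y_s\ge V_0(s,x)$.
\end{proof}

\begin{remark}
The feedback criterion in \cite[Section 4]{Z} assumes that the closed-loop
equation is solvable and that the second order superdifferential of the value
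function is nonempty everywhere. The latter already fails for $V(t,x)=|x|$.
Theorem \ref{feed} needs neither assumption, and keeps the dependence of the
generator on $z$. In exchange it requires a compact control set and (H4).
By Theorem \ref{sharp}, the convexity condition cannot simply be omitted.
\end{remark}

\end{document}
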